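\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\LB}{\mathcal{L}^{\mathrm{BVC}}}
\newcommand{\LR}{\mathcal{L}^{\mathrm{reg}}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newenvironment{enumalpha}{\begin{enumerate}[label=(\alph*)]}{\end{enumerate}}

\title{Weakest First-Order Constraint Qualifications for Block Vanishing Constraint Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

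\begin{document}
\maketitle

\begin{abstract}
For Mathematical Programs with Blocks of Vanishing Constraints (MPBVCs), an
LICQ-type condition is known to imply the Guignard Constraint Qualification (GCQ)
and thus strong stationarity of local minimizers. We replace it by conditions on
the edges of the linearized cone and prove that they are best possible. The first
is the weakest condition on the constraint gradients that implies GCQ, provided
that the gradients of the equality and active controlling constraints are
independent. The second is, for arbitrary MPBVCs, the weakest such condition that
persists under small changes of the gradients. In particular, no linear
independence is needed for the bi-active vanishing constraints: one
Mangasarian--Fromovitz direction per block is enough. We determine the complexity
of verifying the conditions and obtain GCQ for a class of trusses with several load
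cases in which the LICQ-type condition fails.
\end{abstract}

\section{Introduction}

We study when the local minimizers of \emph{Mathematical Programs with Blocks of
Vanishing Constraints} (MPBVCs)~\cite{PG,NHPK} are strongly stationary, that is,
Karush--Kuhn--Tucker (KKT) points. These programs read
\begin{equation}\label{eq:mpbvc}\tag{MPBVC}
\begin{aligned}
\min_{x\in\R^n}\quad & f(x)\\
\text{s.t.}\quad & g(x)=0,\quad h(x)\ge 0,\\
& H_i(x)\ge 0,\quad G_{i,j}(x)H_i(x)\ge 0,
 \qquad i=1,\dots,n_H,\ j=1,\dots,n_G,
\end{aligned}
\end{equation}
with $C^2$ data. The \emph{controlling} constraint $H_i$ switches on the
\emph{vanishing} constraints $G_{i,j}\ge0$ of its block when it is positive.
Blocks of different sizes can be padded with the constant $1$. For $n_G=1$ one
recovers the programs with vanishing constraints (MPVCs) of~\cite{AK}.

The Guignard Constraint Qualification (GCQ) is the weakest assumption under which a
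local minimizer is a KKT point for every objective~\cite{GT}. It involves the
tangent cone, however, and cannot be read off from the constraint gradients. Our
aim is to find out exactly what has to be required of the gradients.

Niederer, Hansknecht, Potschka, and Kostina~\cite[Theorem~12, Corollary~13]{NHPK}
derive GCQ from BVC-LICQ, the linear independence of the gradients of all $g_k$,
$h_l$, $H_i$, $G_{i,j}$ that vanish at the point. More generally, they derive it
from a Guignard-type condition, BVC-GCQ, together with a partial BVC-LICQ. This
extends the MPVC result of~\cite{HK}. The proofs compare the multipliers of two
complementary branches, as in~\cite{PF,FK} for complementarity constraints.

MPBVCs are also disjunctive programs. For these, strong stationarity is known under
LICQ-type conditions~\cite{Gf,Me} and under metric subregularity combined with a
nondegeneracy condition~\cite[Theorem~4]{GO}. The most general criteria we know are
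those of Benko and Gfrerer, who use two branches in~\cite{BG17} and any number of
branches in~\cite[Theorems~2 and~3]{BG18}. They assume the disjunctive form of
BVC-GCQ, which again involves the tangent cone. All of these results give sufficient
conditions. Our two main theorems give conditions on the gradients alone and prove
their necessity. To our knowledge they are new for MPVCs as well.

The paper is organized around the following results.
\begin{itemize}
\item In Section~\ref{sec:cq} we introduce the edge constraint qualification
BVC-ECQ. If the gradients of the equality and active controlling constraints are
independent, it is the weakest gradient condition that implies GCQ
(Theorem~\ref{thm:weakest}). A strict version is, with no side assumption, the
weakest \emph{open} gradient condition that does so (Theorem~\ref{thm:stable}).
\item In Section~\ref{sec:test} we give linear programming tests and show that, in
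general, the two conditions are $\Pi_2^p$-complete and coNP-complete, respectively.
\item In Section~\ref{sec:ex} we separate our conditions from earlier ones, show
that the independence assumption of Theorem~\ref{thm:weakest} cannot be dropped,
and treat statically determinate trusses.
\end{itemize}

\paragraph{Notation}
We fix a point $x^\star$ of the feasible set $X$ and translate it to $x^\star=0$.
Inequalities between vectors, including strict ones, hold componentwise. Let
\begin{align*}
\cZ&\coloneqq\{i\mid H_i(x^\star)=0,\ G_{i,j}(x^\star)<0\text{ for some }j\},\\
J_i&\coloneqq\{j\mid G_{i,j}(x^\star)=0\},\\
\cB&\coloneqq\{i\notin\cZ\mid H_i(x^\star)=0,\ J_i\ne\emptyset\}.
\end{align*}
For a \emph{bi-active block} $i\in\cB$ we put $\Gamma_i\coloneqq(G_{i,j})_{j\in J_i}$.
The map $e\colon\R^n\to\R^p$ collects $g$ and the $H_i$ with $i\in\cZ$. The map
$c=(c_l)_{l\in\cM}$ collects the active components of $h$, the $G_{i,j}$ with
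$G_{i,j}(x^\star)=0<H_i(x^\star)$, and the active $H_i$ with $i\notin\cZ$. We label
it so that $\cB\subseteq\cM$ and $c_i=H_i$ for $i\in\cB$, and set $m\coloneqq\#\cM$
and $\cQ\coloneqq\cM\setminus\cB$. By continuity, a point $x$ near $x^\star$ is
feasible if and only if
\begin{equation}\label{eq:local}
e(x)=0,\qquad c(x)\ge0,\qquad
\Gamma_i(x)\ge0\ \text{ for all }i\in\cB\text{ with }c_i(x)>0.
\end{equation}
\emph{Relaxed LICQ} and \emph{relaxed MFCQ} denote the classical linear independence
and Mangasarian--Fromovitz conditions for the system $e=0$, $c\ge0$ at $x^\star$.
Neither involves the $\Gamma_i$.

The Jacobians of $e$, $c$, $\Gamma_i$ at $x^\star$ are written $E$, $A$, $B_i$ and
called the \emph{first-order data}. The rows of $A$ are $A_l$, and $A_J$ consists of
those with $l\in J$. A \emph{companion} is an MPBVC of the same dimensions, with any
objective, whose constraint functions have the same values at $x^\star$. It has the
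same index sets. Every choice of $C^2$ maps $e,c,\Gamma_i$ that vanish at $x^\star$
occurs in a companion, because their components are distinct constraint functions.

\section{Edge Constraint Qualifications for Block Vanishing Problems}\label{sec:cq}

This section introduces three conditions, BVC-EC, BVC-ECQ, and BVC-SECQ. Their place
in the theory is
\[
\text{BVC-LICQ}\Rightarrow\text{BVC-SECQ}\Rightarrow\text{BVC-ECQ}\Rightarrow
\text{GCQ}\Leftrightarrow\text{BVC-GCQ}+\text{BVC-EC},
\]
and none of the three one-sided implications can be reversed
(Section~\ref{sec:academic}).

\subsection{Guignard CQ and the Edges of the Linearized Cone}

Let $\cT$ be the tangent cone of $X$ at $x^\star$. The linearized cone
is~\cite[Lemma~1]{NHPK}
\[
\cL=\{d\mid Ed=0,\ Ad\ge0\}.
\]
The point $x^\star$ is \emph{strongly stationary} if
$\nabla f(x^\star)=E^T\lambda+A^T\mu$ for some $\lambda$ and some $\mu\ge0$. By the
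Farkas lemma this means $\nabla f(x^\star)^Td\ge0$ for all $d\in\cL$.

By~\eqref{eq:local}, $X$ is locally the union over $P\subseteq\cB$ of the
\emph{branches}
\[
e=0,\qquad c_i=0\ (i\in\cB\setminus P),\qquad c_l\ge0\ (l\in\cQ\cup P),\qquad
\Gamma_i\ge0\ (i\in P).
\]
Their linearized cones are
\[
\cL_P\coloneqq\{d\in\cL\mid A_{\cB\setminus P}\,d=0,\ B_id\ge0\text{ for }i\in P\},
\]
and therefore, as in~\cite[Lemma~4]{NHPK},
\begin{equation}\label{eq:cones}
\cT\subseteq\LB\coloneqq\bigcup_{P\subseteq\cB}\cL_P
=\{d\in\cL\mid B_id\ge0\text{ for all }i\in\cB\text{ with }A_id>0\}.
\end{equation}
By the bipolar theorem, GCQ says that $\cl\conv\cT=\cL$, and BVC-GCQ says that
$\cl\conv\cT=\cl\conv\LB$. Under GCQ a local minimizer is strongly stationary.

Let $\cN\coloneqq\ker E\cap\ker A$ be the lineality space of $\cL$. An \emph{edge} is
a face $F$ of $\cL$ of dimension $\dim\cN+1$. For any choice of vectors
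$r_F\in F\setminus\cN$ one has~\cite[Section~8.8]{Sch}
\begin{equation}\label{eq:gen}
F=\cN+\R_+r_F,\qquad \cL=\cN+\sum_{F\text{ edge}}\R_+r_F.
\end{equation}
The \emph{support} $\{l\mid A_lr_F>0\}$ of $F$ does not depend on this choice. Under
relaxed LICQ there are $m$ edges, with supports $\{l\}$, $l\in\cM$. We say that a set
\emph{covers} $F$ if it meets $F\setminus\cN$.

\begin{lemma}\label{lem:cover}
Let $W\subseteq\cL$ be a nonempty finite union of polyhedral cones. Then $\conv W$ is
closed. It equals $\cL$ if and only if $\conv(W\cap\cN)=\cN$ and $W$ covers every edge.
\end{lemma}
\begin{proof}
The set $\conv W$ is the sum of the given cones and thus polyhedral. Sufficiency
follows from~\eqref{eq:gen}. Conversely, suppose that every $d\in\cL$ is a sum of
elements of $W$. If $d$ lies in a face of $\cL$, then so does each summand. For the
face $\cN$ this gives $\conv(W\cap\cN)=\cN$. For $d=r_F$ all summands lie in $F$, and
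at least one lies outside $\cN$.
\end{proof}

\begin{definition}[BVC-EC]
The \emph{edge condition} (BVC-EC) holds at $x^\star$ if $\LB$ covers every edge of $\cL$.
\end{definition}

Call $i\in\cB$ \emph{nonsingular} if $A_id>0$ for some $d\in\cL$. The partial BVC-LICQ
of~\cite{NHPK} concerns the vanishing linear combinations of the gradients listed in
BVC-LICQ. It requires that the rows of $B_i$ have zero coefficients in each of them
whenever $i$ is nonsingular.

The sufficiency in part (a) below is, by Lemma~\ref{lem:cover}, a primal form
of~\cite[Theorem~2]{BG18} with all branches included. The formulation by edges is the
one we need later.

\begin{lemma}\label{lem:ec}
The following statements hold at $x^\star$.
\begin{enumalpha}
\item BVC-EC is equivalent to $\conv\LB=\cL$. GCQ holds if and only if BVC-GCQ and
BVC-EC hold.
\item Partial BVC-LICQ implies BVC-EC.
\end{enumalpha}
\end{lemma}
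\begin{proof}
Since $\cN\subseteq\cL_\emptyset$, the first claim of (a) is Lemma~\ref{lem:cover}. The
second follows from $\cl\conv\cT\subseteq\conv\LB\subseteq\cL$.

For (b), recall that a row vector vanishing on $\cN$ is a combination of the rows of
$E$ and $A$. Hence the rows of all $B_i$ with nonsingular $i$ are linearly independent
on $\cN$, and some $z\in\cN$ has $B_iz>0$ for all these $i$. For every edge $F$ and
large $\tau$ we get $r_F+\tau z\in\LB$.
\end{proof}

\subsection{The Weakest Gradient Based CQ for BVC}

We now remove the assumption BVC-GCQ. Call $P\subseteq\cB$ \emph{regular} if its branch
satisfies MFCQ at $x^\star$. This means that the rows of $E$ and $A_{\cB\setminus P}$
are linearly independent and that some $d\in\cL_P$ has $A_{\cQ\cup P}\,d>0$ and
$B_id>0$ for all $i\in P$. Put
\[
\LR\coloneqq\{0\}\cup\bigcup_{P\text{ regular}}\cL_P .
\]

\begin{definition}[BVC-ECQ]
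The \emph{edge constraint qualification} (BVC-ECQ) holds at $x^\star$ if
$\conv(\LR\cap\cN)=\cN$ and $\LR$ covers every edge of $\cL$.
\end{definition}

The first requirement is automatic if $\cN=\{0\}$ or if $P=\emptyset$ is regular. For
given index sets, BVC-ECQ depends only on the first-order data.

\begin{theorem}\label{thm:weakest}
Let $x^\star$ be feasible for~\eqref{eq:mpbvc}.
\begin{enumalpha}
\item BVC-ECQ implies GCQ at $x^\star$.
\item Suppose that the rows of $E$ and $A_\cB$ are linearly independent and that BVC-ECQ
fails. Then there is a companion with the same first-order data and a strongly convex
quadratic objective for which $x^\star$ is a strict local minimizer that is not strongly
stationary.
\end{enumalpha}
Under the independence assumption of (b), BVC-ECQ therefore holds if and only if every
companion with the same first-order data satisfies GCQ at $x^\star$.
\end{theorem}
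\begin{proof}
Under MFCQ the tangent cone of a branch equals its linearized cone. Thus
$\LR\subseteq\cT$, and (a) follows from Lemma~\ref{lem:cover}. For (b) we construct a
single perturbation that reduces all irregular branches to the point $x^\star$.

\textsc{Step 1.} Choose $\kappa_1,\kappa_2$ such that every component $\varphi$ of $e$,
$c$, and the $\Gamma_i$ satisfies
\[
|\varphi(x)-\nabla\varphi(0)^Tx|\le\kappa_1\|x\|^2\ \text{ for }\|x\|\le1,
\qquad \|\nabla\varphi(0)\|\le\kappa_2 .
\]
By Hoffman's bound~\cite{Ho}, the distance to the solution set of a consistent linear
system is at most a constant times the residual. Hence there is a $\kappa$ with the
following property. If $P\subseteq\cB$, $\|x\|\le1$, $e(x)=0$, $c_i(x)=0$ for
$i\in\cB\setminus P$, and $c_i(x)\ge0$ for $i\in P$, then some $d$ satisfies
\begin{equation}\label{eq:hoffman}
Ed=0,\qquad A_{\cB\setminus P}\,d=0,\qquad A_Pd\ge0,\qquad \|x-d\|\le\kappa\|x\|^2 .
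\end{equation}
Fix $M>\kappa_1+\kappa\kappa_2$. We define the constraints of the companion by
subtracting $M\|x\|^2$ from each $c_l$, $l\in\cQ$, and from each component of each
$\Gamma_i$. This does not change the first-order data.

\textsc{Step 2.} Let $x\ne0$ be feasible for the companion and close to $0$. It lies in
some branch $P$ of the companion. Take $d$ as in~\eqref{eq:hoffman}. If $\varphi$ is one
of the original functions $c_l$, $l\in\cQ$, or a component of an original $\Gamma_i$,
$i\in P$, then $\varphi(x)\ge M\|x\|^2$, and so
\[
\nabla\varphi(0)^Td\ge\varphi(x)-(\kappa_1+\kappa\kappa_2)\|x\|^2>0 .
\]
In particular $d\in\cL_P$. By the independence assumption there is a $d'$ with $Ed'=0$,
$A_{\cB\setminus P}\,d'=0$, and $A_Pd'>0$. For small $\varepsilon>0$ the vector
$d+\varepsilon d'$ shows that $P$ is regular. Thus $d\in\LR$.

\textsc{Step 3.} By Lemma~\ref{lem:cover}, $\conv\LR$ is a closed convex cone properly
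contained in $\cL$. By separation there is a $v$ with $v^Tw\ge0$ for all $w\in\LR$ and
$v^T\bar d<0$ for some $\bar d\in\cL$. Let
\[
f(x)\coloneqq v^Tx+(1+\kappa\|v\|)\|x\|^2 .
\]
For $x$ and $d$ as in Step 2 we have $f(x)\ge v^Td+\|x\|^2\ge\|x\|^2$. Hence $x^\star$ is
a strict local minimizer. It is not strongly stationary, because
$\nabla f(x^\star)^T\bar d<0$.
\end{proof}

\subsection{The Weakest Stable CQ for BVC}

BVC-LICQ persists under small changes of the first-order data. We now find the weakest
condition with this property that implies GCQ. Throughout, the index sets are held fixed.

\begin{definition}[BVC-SECQ]
The \emph{strict edge constraint qualification} (BVC-SECQ) holds at $x^\star$ if at least
one of the following is true.
\begin{enumerate}[label=(S\arabic*),start=0]
\item $\cL=\{0\}$.
\item $\cB=\emptyset$ and relaxed MFCQ holds.
\item Relaxed LICQ holds, and for each $i\in\cB$ there is a $d_i$ with
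\begin{equation}\label{eq:block}
Ed_i=0,\qquad A_ld_i=0\ \ (l\in\cM\setminus\{i\}),\qquad A_id_i=1,\qquad B_id_i>0 .
\end{equation}
\item Relaxed MFCQ holds, $\cN=\{0\}$, and $B_id>0$ whenever $i\in\cB$ and
$d\in\cL\setminus\{0\}$ satisfies $A_ld=0$ for at least $n-p-1$ indices
$l\in\cM\setminus\{i\}$.
\end{enumerate}
\end{definition}

Condition (S2) looks at one block at a time and allows any number of bi-active vanishing
constraints, whereas BVC-LICQ allows at most $n-p-m$. Condition (S3) treats the case
$p+m>n$, where even relaxed LICQ is impossible.

\begin{lemma}\label{lem:secq}
BVC-LICQ implies (S2), and BVC-SECQ implies BVC-ECQ. The first-order data that satisfy
BVC-SECQ form an open set.
\end{lemma}
\begin{proof}
Under BVC-LICQ the values $Ed$, $Ad$, $B_id$ can be prescribed freely, which gives (S2).

We turn to BVC-ECQ. It is trivial under (S0). Under (S1) the set $P=\emptyset$ is regular
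and $\cL_\emptyset=\cL$. Under (S2) choose $d_0$ with $Ed_0=0$, $A_\cB d_0=0$, and
$A_\cQ d_0>0$. This shows that $\emptyset$ is regular, and $\cL_\emptyset$ contains $\cN$
and the edges with support $\{l\}$, $l\in\cQ$. For $i\in\cB$ and small $\varepsilon>0$ the
vector $d_i+\varepsilon d_0$ shows that $\{i\}$ is regular. Since $d_i\in\cL_{\{i\}}$, the
edge with support $\{i\}$ is covered as well.

Under (S3) let $r$ generate an edge and put $J\coloneqq\{l\mid A_lr=0\}$. The rows of $E$
and $A_J$ have rank $n-1$, so $\#J\ge n-p-1$. There are two cases.
\begin{itemize}
\item If $\#J=n-p-1$, these rows are independent. Let $P\coloneqq\cB\setminus J$ and choose
$d_0$ with $Ed_0=0$, $A_{J\cap\cB}\,d_0=0$, and $A_{J\cap\cQ}\,d_0>0$.
\item If $\#J\ge n-p$, let $P\coloneqq\cB$ and use relaxed MFCQ to choose $d_0$ with
$Ed_0=0$ and $Ad_0>0$.
\end{itemize}
In both cases (S3) gives $B_ir>0$ for all $i\in P$. Hence $r\in\cL_P$, and
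$r+\varepsilon d_0$ shows that $P$ is regular.

It remains to prove openness. Relaxed LICQ and relaxed MFCQ are open conditions. So are
$\cL=\{0\}$ and $\cN=\{0\}$, by compactness of the unit sphere. Under relaxed LICQ the
perturbed equations in~\eqref{eq:block} have a solution near $d_i$, so (S2) is open.
Finally, suppose that a convergent sequence of data violates the last requirement of (S3),
with unit vectors $d^{(k)}$. Along a subsequence the block $i$, the violated row of $B_i$,
and the set of indices $l$ are constant, and $d^{(k)}$ converges. The limit data then
violate the requirement too.
\end{proof}

\begin{theorem}\label{thm:stable}
For a feasible point $x^\star$ of~\eqref{eq:mpbvc} the following are equivalent.
\begin{enumalpha}
\item BVC-SECQ holds at $x^\star$.
\item The first-order data have a neighborhood $U$ such that every companion with data in
$U$ satisfies GCQ at $x^\star$.
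\item The first-order data have a neighborhood $U$ such that $x^\star$ is strongly
stationary for every companion with data in $U$ that has $x^\star$ as a local minimizer.
\end{enumalpha}
If $\cB\ne\emptyset$ and $p+m\le n$, these statements are equivalent to (S2).
\end{theorem}
\begin{proof}
Lemma~\ref{lem:secq} and Theorem~\ref{thm:weakest}(a) show that (a) implies (b), and (b)
clearly implies (c). Assume (c). We first note that
\begin{equation}\label{eq:ecU}
\text{BVC-EC holds for all first-order data in }U.
\end{equation}
Indeed, take linear maps $e,c,\Gamma_i$ with given data in $U$. The feasible set then
agrees with the corresponding cone $\LB$ near $0$. If BVC-EC failed, Lemma~\ref{lem:ec}(a)
and separation would give a linear objective that is nonnegative on $\LB$ but not on $\cL$,
contrary to (c). If $\cL=\{0\}$, then (S0) holds, so let $\cL\neq\{0\}$.

\textsc{Step 1: relaxed MFCQ holds.} We argue as for ordinary nonlinear programs. If it
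fails, Motzkin's theorem gives $(\lambda,\mu)\ne0$ with $\mu\ge0$ and
$E^T\lambda+A^T\mu=0$. Consider a companion with $e(x)=Ex-\|x\|^2\lambda$ and
$c(x)=Ax-\|x\|^2\mu$ and unchanged $\Gamma_i$. Its feasible points near $0$ satisfy
\[
0\le\lambda^Te(x)+\mu^Tc(x)=-(\|\lambda\|^2+\|\mu\|^2)\|x\|^2 .
\]
So $x^\star$ is isolated and minimizes $-\bar d^Tx$ locally for any
$\bar d\in\cL\setminus\{0\}$. This contradicts (c). If $\cB=\emptyset$, we have proved
(S1). From now on let $\cB\ne\emptyset$.

\textsc{Step 2: if $p+m\le n$, then (S2) holds.} Fix $i\in\cB$. Let $C$ consist of the rows
of $E$ and $A_{\cM\setminus\{i\}}$, and let $D$ be obtained by stacking $C$, $A_i$, and
$B_i$. We claim that there is no $w=(\lambda,\mu,\nu)\ne0$ with $\mu\ge0$, $\nu\ge0$, and
\[
w^TD=\lambda^TC+\mu A_i+\nu^TB_i=0 .
\]
Suppose that there is one. Choose $w'=(\lambda',\mu',\nu')$ close to $w$ with $\mu'>0$ and
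$\nu'>0$. The matrix $D-w'w'^TD/\|w'\|^2$ is close to $D$ and is annihilated by $w'^T$.
Since $p+m\le n$, an arbitrarily small change makes its first $p+m$ rows independent. Since
$\nu'>0$, a correspondingly small change of the last row restores the annihilation. Leaving
the other blocks unchanged, we obtain data in $U$ that satisfy relaxed LICQ and
\[
\lambda'^TC'+\mu'A_i'+\nu'^TB_i'=0 .
\]
Their linearized cone has an edge with support $\{i\}$. Every $d$ in this edge and outside
the lineality space has $C'd=0$ and $A_i'd>0$, and hence $\nu'^TB_i'd<0$. So the edge is
not covered, which contradicts~\eqref{eq:ecU}.

By the claim, $C$ has full row rank, and Motzkin's theorem yields a $d$ with $Cd=0$,
$A_id>0$, and $B_id>0$. In particular $A_i$ is not in the row space of $C$. This proves
relaxed LICQ and, after scaling, \eqref{eq:block}.

\textsc{Step 3: if $p+m>n$, then (S3) holds.} By Step 1 and $\cL\ne\{0\}$ we have
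$p\le n-1$. Let $i\in\cB$, let $J\subseteq\cM\setminus\{i\}$ have $n-p-1$ elements, and let
$d\in\cL\setminus\{0\}$ satisfy $A_Jd=0$. Suppose that $bd\le0$ for a row $b$ of $B_i$. The
$n-1$ rows of $E$ and $A_J$ are orthogonal to $d$. We perturb them slightly into a basis of
$d^\perp$. We also replace $A_l$ by $A_l+\varepsilon d^T$ for $l\notin J$, and $b$ by
$b-\varepsilon d^T$, with small $\varepsilon>0$. The new linearized cone is pointed, and
$\R_+d$ is an edge of it whose support contains $i$. The new row $b$ is negative at $d$.
This contradicts~\eqref{eq:ecU}, and so $B_id>0$.

If $\cN$ contained a vector $d\ne0$, we could apply this to both $d$ and $-d$, since
$m-1\ge n-p-1$. That is impossible, so $\cN=\{0\}$ and (S3) holds.

For the last assertion, let $\cB\ne\emptyset$ and $p+m\le n$. Either $\cN\ne\{0\}$, or
relaxed LICQ holds and $\cL$ has $m\ge1$ edges. In both cases $\cL\ne\{0\}$, and Step 2
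applies.
\end{proof}

We obtain the following strengthening of~\cite[Corollary~13]{NHPK}.

\begin{corollary}
A local minimizer of~\eqref{eq:mpbvc} that satisfies BVC-ECQ is strongly stationary. This
applies in particular if relaxed LICQ holds and~\eqref{eq:block} is solvable for each
bi-active block. In that case the multipliers are unique.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:weakest}(a) and Lemma~\ref{lem:secq}. Strong stationarity involves
only the rows of $E$ and $A$, so relaxed LICQ gives uniqueness.
\end{proof}

\section{A Practical Test and Its Limits}\label{sec:test}

Under relaxed LICQ one linear program per bi-active block decides (S2). The same programs,
with $B_id_i\ge0$ in place of $B_id_i>0$, decide BVC-EC. In general the cost depends on the
defect
\[
\delta\coloneqq m-\dim A(\ker E),
\]
which is zero under relaxed LICQ. In the next theorem the input consists of the index sets
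and rational first-order data.

\begin{theorem}\label{thm:complexity}
The following statements hold.
\begin{enumalpha}
\item The support of an edge has at most $\delta+1$ elements. For fixed $\delta$, BVC-EC
and BVC-SECQ can be decided in polynomial time.
\item Deciding BVC-EC, deciding BVC-SECQ, and deciding GCQ for affine $g,h,G,H$ are
coNP-complete, even if $n_H=n_G=1$.
\item Deciding BVC-ECQ is $\Pi_2^p$-complete, even if the rows of $E$ and $A_\cB$ are
linearly independent. It is NP-complete under relaxed LICQ.
\end{enumalpha}
\end{theorem}
\begin{proof}
A nonempty set $S\subseteq\cM$ is the support of an edge if and only if the space
$\{y\in A(\ker E)\mid y_l=0\text{ for }l\notin S\}$ is spanned by one vector $y$ that is
positive on $S$. This space has dimension at least $\#S-\delta$, so $\#S\le\delta+1$. The
edge is covered by $\LB$ if and only if
\begin{equation}\label{eq:lp1}
Ed=0,\qquad Ad=y,\qquad B_id\ge0\quad(i\in S\cap\cB)
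\end{equation}
is solvable.

Conditions (S0)--(S2), relaxed MFCQ, and $\cN=\{0\}$ can be checked by linear programming.
Suppose that the last two hold and that $\cL\neq\{0\}$. Then $\delta=m-n+p$, and (S3) fails
if and only if
\begin{equation}\label{eq:lp2}
d\in\cL,\qquad A_Jd=0,\qquad \textstyle\sum_lA_ld=1,\qquad bd\le0
\end{equation}
is solvable for some $i\in\cB$, some row $b$ of $B_i$, and some
$J\subseteq\cM\setminus\{i\}$ with $\#J=m-\delta-1$. For fixed $\delta$ there are
polynomially many systems~\eqref{eq:lp1} and~\eqref{eq:lp2}. This proves (a). Parts (b)
and (c) are proved in Appendix~\ref{sec:appendix}.
\end{proof}

Together with Theorems~\ref{thm:weakest} and~\ref{thm:stable}, this shows that neither of the
two weakest conditions has a reformulation that can always be checked in polynomial time,
unless $\mathrm{P}=\mathrm{NP}$.

\section{Examples}\label{sec:ex}

\subsection{Academic Examples}\label{sec:academic}

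In this subsection $n_G=1$, and we write $G_i$ for $G_{i,1}$.

\paragraph{Comparison to Earlier Conditions}
Let $n\ge3$ and
\[
H_i(x)=x_i,\qquad G_i(x)=x_i-\sum_{k\ne i}x_k-\|x\|^2,\qquad i=1,\dots,n .
\]
Then $\cL=\R^n_+$, and the unit vectors solve~\eqref{eq:block}. Hence GCQ holds, for this
problem and for all companions with nearby gradients.

For $i\ne j$ we have $G_i+G_j=-2\sum_{k\ne i,j}x_k-2\|x\|^2$. So no feasible point has two
positive coordinates, although $(1,1,0,\dots,0)\in\LB$. The Abadie-type condition
$\cT=\LB$ therefore fails. With it fail the stronger conditions BVC-MFCQ and BVC-LICQ
of~\cite{NHPK} and the metric subregularity needed in~\cite[Theorem~4]{GO}. Partial BVC-LICQ
fails because the $\nabla H_i$ span $\R^n$. Moreover, each $\cL_P$ has dimension at most
one, so at least $n$ branches are needed to generate $\cL$. No argument that uses only two
branches, as in~\cite{HK,BG17,NHPK}, can give GCQ here.

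\paragraph{The Remaining Implications Are Strict}
For $H_1=x_1$ and $G_1=h=x_2$ in $\R^2$, the set $P=\{1\}$ is regular and $\cL_P=\cL$. So
BVC-ECQ holds, while the edge generated by $(1,0)$ violates BVC-SECQ. For $H_1=x$ and
$G_1=x^2$ in $\R$, GCQ holds, while $\LR=\{0\}\neq\cL$.

\paragraph{Dependent Controlling Constraints}
Theorem~\ref{thm:weakest}(b) is false without its independence assumption. In the variables
$(w,s_1,s_2,z,t)$ let $h=t$ and
\begin{align*}
H_1&=w+s_1, & H_2&=w+s_2, & H_3&=s_1,\quad H_4=s_2,\\
G_1&=s_1+s_2+z, & G_2&=s_1+s_2-z, & G_3&=G_4=w+s_1+s_2-t .
\end{align*}
Here $\cN$ is the $z$-axis. The sets $\{1,3\}$ and $\{2,4\}$ are regular, with directions
$(0,2,0,0,1)$ and $(0,0,2,0,1)$, and their cones contain the two halves of $\cN$. Four edges
are generated by the vectors with $z=t=0$ and
\[
(w,s_1,s_2)\in\{(1,0,0),\,(0,1,0),\,(0,0,1),\,(-1,1,1)\}.
\]
These vectors lie in $\cL_\cB$, and $\cB$ is regular with direction $(1,1,1,0,1)$. The fifth
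edge is generated by $(0,0,0,0,1)$ and can only be covered by $\cL_P$ with
$P\subseteq\{1,2\}$. No such $P$ is regular, because $s_1=s_2=0$ implies $H_1=H_2$ and
$G_1=-G_2$. Thus BVC-ECQ fails.

Now take any companion with these first-order data. By the implicit function theorem,
$H_3=H_4=0$ determines $(s_1,s_2)$ as a $C^2$ function of $(w,z,t)$ with zero derivative at
the origin. On this manifold $H_1$ and $H_2$ increase strictly in $w$. They vanish at
continuous functions $w_1(z,t)$ and $w_2(z,t)$ of order $o(|z|+|t|)$. Fix a small $t>0$. By
the intermediate value theorem, one of three cases occurs.
\begin{itemize}
\item If $w_1=w_2$ for some $z\in[-t,t]$, the corresponding point is feasible.
\item If $w_2>w_1$ on $[-t,t]$, take $z=t$ and $w=w_2$. Then $H_2=0$ and $H_1,G_1,h>0$.
\item If $w_1>w_2$ on $[-t,t]$, take $z=-t$ and $w=w_1$. Then $H_1=0$ and $H_2,G_2,h>0$.
\end{itemize}
Letting $t\to0$ gives $(0,0,0,z,1)\in\cT$ for some $|z|\le1$. So $\cT$ also covers the fifth
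edge, and GCQ holds by~\eqref{eq:gen}.

\subsection{Truss Topology Optimization}

We consider the model of~\cite[Section~4.2]{NHPK} with unit Young's modulus. Standard and
MPVC-type constraint qualifications are known to fail for some truss problems~\cite{RAS}.
Let $v_i$ be the volume of bar $i$, and let $\beta_i$ be its vector of direction cosines
divided by its length. A displacement $u_l$ in load case $l$ causes the stress
$\sigma_{il}=\beta_i^Tu_l$. With stress bounds $\underline\sigma<0<\overline\sigma$, the
problem is
\[
\begin{aligned}
\min_{v,u}\ \sum_iv_i\quad\text{s.t.}\quad
&\sum_iv_i\sigma_{il}\beta_i=f_l,\qquad f_l^Tu_l\le\overline c,\qquad
0\le v_i\le\overline v_i,\\
&v_i(\overline\sigma-\sigma_{il})(\sigma_{il}-\underline\sigma)\ge0
\qquad\text{for all }i,l .
\end{aligned}
\]
Thus $H_i=v_i$ and $G_{i,l}=(\overline\sigma-\sigma_{il})(\sigma_{il}-\underline\sigma)$. Let
$\cK\coloneqq\{k\mid v_k>0\}$. A design is \emph{statically determinate} if the $\beta_k$,
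$k\in\cK$, form a basis of the displacement space. We then write
$\beta_i=\sum_{k\in\cK}\alpha_{ik}\beta_k$.

\begin{theorem}\label{thm:truss}
Let $(v,u)$ be feasible and statically determinate, with the bounds $\overline c$ and
$\overline v_i$ inactive. Suppose that each bar $k\in\cK$ attains a stress bound in exactly
one load case $l(k)$. Then GCQ and BVC-ECQ are both equivalent to
\begin{equation}\label{eq:truss}
\sum_{k\in\cK}\frac{\alpha_{ik}^2}{v_k}\,\sigma_{il}
\Big(\sigma_{il}-\frac{\sigma_{kl}\,\sigma_{i,l(k)}}{\sigma_{k,l(k)}}\Big)\ge0
\qquad\text{for all }i\in\cB,\ l\in J_i .
\end{equation}
If $\underline\sigma=-\overline\sigma$, then~\eqref{eq:truss} always holds. In contrast,
BVC-LICQ and partial BVC-LICQ fail whenever $\cB\ne\emptyset$.
\end{theorem}
\begin{proof}
We mark the components of a direction by dots. In the basis $(\beta_k)$ the linearized
equilibrium equations are
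\begin{equation}\label{eq:equil}
v_k\dot\sigma_{kl}+\sigma_{kl}\dot v_k+\sum_{i\notin\cK}\alpha_{ik}\sigma_{il}\dot v_i=0
\qquad\text{for all }k\in\cK\text{ and all }l .
\end{equation}
Where $G_{i,l}=0$, its derivative is a positive multiple of $-\sigma_{il}\dot\sigma_{il}$.
A direction in $\cN$ has $\dot v_i=0$ for $i\notin\cK$ and $\dot\sigma_{k,l(k)}=0$ for
$k\in\cK$. Then~\eqref{eq:equil} gives $\dot v=0$, and in turn $\dot u=0$. So $\cN=\{0\}$.
Each bar contributes exactly one row to $E$ or $A$, which means $p+m=n$. Hence relaxed LICQ
holds and every $i\in\cB$ is nonsingular. The rows of $E$ and $A$ span $\R^n$, and the last
claim follows.

The direction $(\dot v,\dot u)=(v,-u)$ satisfies~\eqref{eq:equil}, keeps absent bars at zero,
and has a positive derivative for every $G_{i,l}$ that vanishes at $(v,u)$. Given
$P\subseteq\cB$, add a small positive multiple of a vector $d$ with $Ed=0$,
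$A_{\cB\setminus P}\,d=0$, and $A_{\cQ\cup P}\,d>0$. This shows that every $P$ is regular, so
$\LR=\LB$. By Lemma~\ref{lem:ec} and Theorem~\ref{thm:weakest}(a), the conditions GCQ,
BVC-ECQ, and BVC-EC are equivalent.

Only the edges with support $\{i\}$, $i\in\cB$, have to be tested. Such an edge is generated
by the direction with $\dot v_i=1$, with $\dot v_{i'}=0$ for the other absent bars, and with
$\dot\sigma_{k,l(k)}=0$ for $k\in\cK$. From~\eqref{eq:equil} we get
$\dot v_k=-\alpha_{ik}\sigma_{i,l(k)}/\sigma_{k,l(k)}$ and then
\[
\dot\sigma_{il}=\sum_{k\in\cK}\alpha_{ik}\dot\sigma_{kl}
=-\sum_{k\in\cK}\frac{\alpha_{ik}^2}{v_k}
\Big(\sigma_{il}-\frac{\sigma_{kl}\,\sigma_{i,l(k)}}{\sigma_{k,l(k)}}\Big).
\]
So BVC-EC is~\eqref{eq:truss}. For symmetric bounds we have
$|\sigma_{il}|=|\sigma_{k,l(k)}|=\overline\sigma$ and $|\sigma_{kl}|\le\overline\sigma$. Since
$i\notin\cZ$, also $|\sigma_{i,l(k)}|\le\overline\sigma$. Every summand
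in~\eqref{eq:truss} is then nonnegative.
\end{proof}

\paragraph{A Three-Bar Truss}
With unequal stress bounds, a locally optimal design of this kind need not be a KKT point.
Take $[\underline\sigma,\overline\sigma]=[-4,1]$, large $\overline c$ and $\overline v_i$, and
\begin{gather*}
\beta_1=(1,0),\qquad\beta_2=(0,1),\qquad\beta_3=(-3,-2),\\
v=(1,1,0),\qquad f_1=u_1=(1,-2),\qquad f_2=u_2=(\tfrac13,1).
\end{gather*}
The stresses in the two load cases are $(1,-2,1)$ and $(\tfrac13,1,-3)$, so $\cB=\{3\}$ and
$J_3=\{1\}$. By~\eqref{eq:equil} the edges have generators $r_1,r_2,r_3$ with
$\dot v=(1,0,0)$, $(0,1,0)$, $(3,-6,1)$. On them $\dot\sigma_{31}$ equals $3,-4,20$, and the
derivative of the volume equals $1,1,-2$. The design is therefore not strongly stationary.

If $t_1r_1+t_2r_2+t_3r_3\in\LB$ and $t_3>0$, then $\dot\sigma_{31}\le0$ forces $t_2\ge5t_3$.
So the derivative $t_1+t_2-2t_3$ of the volume is positive on $\LB\setminus\{0\}$.
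By~\eqref{eq:cones}, the design is a strict local minimizer.

\section{Conclusion}

Strong stationarity for MPBVCs is governed by the edges of the linearized cone. This led to two
constraint qualifications that are strictly weaker than BVC-LICQ. BVC-SECQ is the weakest open
condition on the gradients that guarantees GCQ. BVC-ECQ is the weakest condition on the
gradients, open or not, when the equality and active controlling constraints have independent
gradients. If those gradients are dependent, BVC-ECQ remains sufficient but need not be
necessary, and we have not determined the weakest non-open condition in that case. For the
trusses of Theorem~\ref{thm:truss}, GCQ always holds under symmetric stress bounds, while
unequal bounds can produce local minimizers that are not KKT points.

\appendix
\section{Appendix}\label{sec:appendix}

The first reduction cuts a cube by a knapsack inequality, a familiar device in hardness proofs
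for vertex problems (see, e.g.,~\cite{Dy}).

\begin{proof}[Proof of Theorem~\ref{thm:complexity}(b)]
Failure of BVC-EC is certified by a support $S$ for which~\eqref{eq:lp1} is unsolvable.
Failure of BVC-SECQ is either detected by the polynomial checks in the proof of (a) or
certified by a solvable system~\eqref{eq:lp2}. For affine constraint functions we have
$\cT=\LB$, so GCQ is equivalent to BVC-EC. All three problems thus belong to coNP.

Let $w_1,\dots,w_k$ and $b<\sum_jw_j$ be positive integers. It is NP-complete to decide whether
$w^Ty=b$ has a solution $y\in\{0,1\}^k$~\cite{GJ}. In the variables $(t,y)\in\R^{1+k}$ consider
the ordinary constraints $0\le y_j\le t$ and the single block
\[
H=w^Ty-(b-\tfrac12)t,\qquad G=w^Ty-(b+\tfrac12)t .
\]
Here $p=0$ and $\cN=\{0\}$. Relaxed MFCQ holds with $t=1$ and all $y_j$ slightly below $1$.

If $y$ is a solution, then $(1,y)$ generates an edge, and $H=\frac12$, $G=-\frac12$ at this
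vector. So BVC-EC fails, and with it GCQ and BVC-SECQ. Suppose that there is no solution. A
nonzero $(t,y)\in\cL$ has $t>0$, and we scale it to $t=1$. If $n-1=k$ ordinary constraints are
active, then $y\in\{0,1\}^k$. Now $H\ge0$ gives $w^Ty\ge b$, hence $w^Ty\ge b+1$ and $G>0$. So
(S3) holds, and all three conditions are satisfied.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}(c)]
By Lemma~\ref{lem:cover} and~\eqref{eq:gen}, BVC-ECQ holds if and only if $\conv\LR$ contains
a basis of $\cN$, its negatives, and one generator of each edge. A generator can be computed in
polynomial time from the support. By Carath\'eodory's theorem, a nonzero vector lies in
$\conv\LR$ if and only if it lies in a sum of at most $n$ cones $\cL_P$ with $P$ regular. Given
the sets $P$, this can be checked by linear programming. Hence the problem is in $\Pi_2^p$.
Under relaxed LICQ there are only $m$ edges, and it is in NP.

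For hardness let $\Phi(Y,Z)$ be a formula in conjunctive normal form with at least one clause,
where $Y=(Y_1,\dots,Y_k)$. Deciding $\forall Y\,\exists Z\,\Phi(Y,Z)$ is
$\Pi_2^p$-complete~\cite{St}, and it is NP-complete for $k=0$. We use real variables $s$, $t$,
$y_1,\dots,y_k$, and one variable $z_\omega$ for each literal $\omega$. The ordinary constraints
are $s\ge0$ and $0\le y_j\le s+t$. Block $0$ has the controlling constraint $H_0=t$ and one
vanishing constraint $\sum_{\omega\in C}z_\omega$ for each clause $C$. Block $\omega$ has
$H_\omega=z_\omega$ and the single vanishing constraint
\[
G_\omega=\begin{cases}
z_\omega+2y_j-t&\text{if }\omega=Y_j,\\
z_\omega-2y_j+t&\text{if }\omega=\neg Y_j,\\
z_\omega-z_{\neg\omega}&\text{if }\omega\text{ is a literal of }Z.
\end{cases}
\]
All blocks are bi-active, and the controlling gradients are independent. For $k=0$ relaxed LICQ
holds. Let $\chi_S$ be the indicator vector of a set $S$ of literals, and let
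$\bar y\coloneqq(\frac12,\dots,\frac12)$. The cone $\cL$ is pointed. In the coordinates
$(s,t,y,z)$ its edges are generated by
\[
(1,0,\eta,0),\qquad (0,0,0,\chi_{\{\omega\}}),\qquad r_\eta\coloneqq(0,1,\eta,0),
\]
where $\eta\in\{0,1\}^k$ and $\omega$ is a literal.

The first kind lies in $\cL_\emptyset$, and $\emptyset$ is regular with direction
$(1,0,\bar y,0)$. The second kind lies in $\cL_{\{\omega\}}$, and $\{\omega\}$ is regular with
direction $(1,0,\bar y,2\chi_{\{\omega\}})$. Next, $r_\eta\in\cL_P$ if and only if $0\in P$ and
every literal of $Y$ in $P$ is true under $Y=\eta$. We show that a regular $P$ of this kind
exists if and only if $\Phi(\eta,\cdot)$ is satisfiable.

Let $P$ be such a set, with MFCQ direction $(s,t,y,z)$. Since $0\in P$, each clause contains a
literal with $z_\omega>0$, and this literal belongs to $P$. Every literal $\omega\in P$ of $Z$
has $z_\omega>z_{\neg\omega}$, so $P$ contains no complementary pair. Making the literals in $P$
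true therefore satisfies $\Phi(\eta,\cdot)$. Conversely, let $S$ be the set of true literals of
a satisfying assignment with $Y=\eta$. Then $P=\{0\}\cup S$ is of the required kind, and it is
regular with direction $(1,1,\bar y,\chi_S)$.

Thus BVC-ECQ holds if and only if $\forall Y\,\exists Z\,\Phi(Y,Z)$ is true.
\end{proof}

\end{document}
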